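# Scalable Adversarial Attacks on Influence Maximization without Knowing the Seed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attacks on influence maximization in which the attacker moves first. It deletes $q$ nodes of a social network, and an opponent then selects the best $k$ seeds in what remains. For the linear threshold model on arbitrary directed graphs, we give a near-linear-time algorithm that deletes at most $q$ nodes and holds the opponent's spread within an absolute constant factor of the optimum. One attack set achieves this for all $k$ simultaneously. To our knowledge, no approximation guarantee was previously known for this problem, even for $k=1$. With $O(q/\varepsilon^4)$ deletions, the factor improves to $1+\varepsilon$. In contrast, the remaining spread is NP-hard to approximate within $n^{1/4-\varepsilon}$ if the seeds are known and cannot be deleted, or if edges are deleted instead of nodes.

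## 1 Introduction

Influence maximization asks for a few seed nodes that start the largest expected cascade in a social network [13]. When the cascade is a rumor or a virus, one would like to weaken it by freezing accounts or vaccinating individuals. Sun, Rui and Chen [20] formulate this task as adversarial attacks on influence maximization (AdvIM). Given the seed set, they approximate the largest reduction in spread within $1/2-\varepsilon$ under the linear threshold (LT) model. They list blocking without knowledge of the seed set as a future direction.

That case is the relevant one whenever the intervention precedes the outbreak, or the opponent can run influence maximization again on the attacked network. The task is then

$$\min_{|A|\le q}\ \max_{|S|\le k}\ \sigma(S,G\setminus A),$$

where $\sigma$ is the expected spread. We call it *Min-Max AdvIM*.

The usual methods fail on this task, already for $k=1$. The gain from an attack is not submodular: with two equal disjoint stars, deleting one center gains nothing, while deleting both stops all propagation. Targeting influential nodes can also be far from optimal. On a directed path with unit weights, deleting the $q$ most influential nodes leaves a spread of $n-q$, while evenly spaced deletions leave at most $n/(q+1)$.

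We show that the problem nevertheless has a constant-factor approximation. Our algorithm repeatedly adds $r$ nodes to the attack set so that no single seed remains very influential, discards the least useful nodes, and halves $r$. If many nodes of the attack set block little influence, their budget can be reused to finish immediately. Otherwise, an exchange argument shows that the discarded nodes cost little compared with the optimum.

*Our contributions* are:

(a) a near-linear-time constant-factor approximation on all directed graphs, which respects the budget $q$ and does not need to know $k$ (Theorem 1);

(b) a $(1+\varepsilon)$-approximation for all $k$ with $O(q/\varepsilon^4)$ deletions, a single node ranking that serves all budgets, and a deterministic $(8+\varepsilon)$-approximation on acyclic graphs (Section 3.3); and

(c) hardness results that exclude an approximation scheme, and exclude any analogue of (a) for edge attacks or for known, protected seeds (Theorem 4).

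The constant proved in (a) is large, namely $35{,}424$, and we have not optimized it. The results are theoretical.

**Related Work.** For known seeds in the LT model, Khalil et al. [14], Nguyen et al. [17] and Sun et al. [20] approximate the *reduction* in spread. Such guarantees do not bound the *remaining* spread relative to its optimum. Recent work on the independent cascade model also assumes known seeds [4].

The min-max problem has been studied as a Stackelberg game. Hemmati et al. [10] give a cutting-plane method for deterministic thresholds. Tanınmış et al. [21, 22] give heuristics and exact bilevel programming methods for the LT model. Jia et al. [11] replace influence by a domination proxy and evaluate the result experimentally. Kimura et al. [15] block links greedily against the worst single source. None of these works provides a polynomial-time approximation guarantee.

We use reverse influence sampling [2] together with ideas from committee selection. A reverse-reachable path can be viewed as a voter who ranks nodes in the order it visits them. The theorems of Jiang, Munagala and Wang [12] and Charikar et al. [3] then give $r$ deletions after which every seed has spread $O(n/r)$. This bound ignores the instance: on $r$ disjoint stars, the optimum is $1$.

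Section 3.2 adapts the iterated rounding of [12, 3] and the multiplicative-weights computation of stable lotteries [5, 1]. It replaces $n$ by the best spread of $r$ seeds and runs in near-linear time. The comparison with the optimal attack comes from the exchange argument of Sections 2 and 3.1. The pattern of enlarging and then pruning a set is familiar from sparse recovery [16].

## 2 Model and Problem Definition

**Diffusion Model.** An influence graph $G=(V,E,w)$ has $n$ nodes, $m$ directed edges, and nonnegative weights with $\sum_u w(u,v)\le1$ for every $v$. In the LT model, each node draws a uniform threshold in $[0,1]$ and becomes active once the weight from its active in-neighbors reaches that threshold. We write $\sigma(S,G)$ for the expected final number of active nodes, including the seeds $S$. Deleting nodes or edges leaves the other weights unchanged.

We use the equivalent live-edge description [13]. Each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. The final active set is distributed as the set reachable from $S$ along kept edges.

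A *reverse-reachable (RR) path* $P$ starts at a uniformly random root and follows kept edges backward. It ends when there is no such edge or when the next node would be a repeat. For an event about $P$, its *mass* is $\mu(\cdot)=n\Pr[\cdot]$.

For $A\subseteq V$, let $P^A$ be the longest prefix of $P$ that avoids $A$; it may be empty. The root is reachable from $S$ after deleting $A$ exactly when $P^A$ meets $S$. Hence

$$\sigma(S\setminus A,\,G\setminus A)=\mu\{P^A\cap S\neq\emptyset\}.\tag{1}$$

We assume unit-cost arithmetic and random number generation. After $O(m+n)$ preprocessing with the alias method, each step of an RR path takes constant time. Paths are generated only as far as they are read.

**Attacks without Knowing the Seed Set.** We assume $1\le q<n$, since the other cases are trivial.

**Definition 1 (Residual Influence).** The residual influence of an attack set $A$ against $k$ seeds is
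$$f_A(k)=\max_{S\subseteq V\setminus A,\ |S|\le k}\sigma(S,G\setminus A).$$

**Definition 2.** Min-Max AdvIM asks for a set $A\subseteq V$ with $|A|\le q$ that minimizes $f_A(k)$. The minimum is denoted by $\mathrm{OPT}_q(k)$, or simply $\mathrm{OPT}(k)$.

By (1), enlarging $A$ never increases $f_A$. We may therefore take optimal sets to have exactly $q$ nodes.

**Lemma 1.** *The function $f_A(k)$ is nondecreasing in $k$, and $f_A(k)/k$ is nonincreasing. The same holds for $\mathrm{OPT}(k)$.*

*Proof.* The first claim is immediate. Let $j\le k$ and let $S$ attain $f_A(k)$. Assign each path counted in (1) to the first node of $S$ on it. The $j$ nodes with the most assigned mass receive at least a $j/k$ fraction of it, so $f_A(j)\ge (j/k)f_A(k)$. Both properties are preserved by taking a minimum over $A$. ∎

Define the *load* of a node $v$ under an attack $B\subseteq V$ as
$$d_B(v)=\mu\{v\in P\text{ and no node of }B\text{ comes before }v\},$$
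and write $d_B(D)=\sum_{v\in D}d_B(v)$.

For $v\notin B$, the load is the spread of $v$ in $G\setminus B$. Thus $f_B(1)$ is the largest load outside $B$. For $v\in B$, the load is the mass of paths whose first node in $B$ is $v$. These events are disjoint for different $v\in B$.

**Lemma 2 (Exchange).** *Let $A,B\subseteq V$, let $f_B(1)\le\Lambda$, and put $a=|A\setminus B|$.*

*(a) $f_B(k)\le f_A(k)+\Lambda\min(a,k)$ for all $k$.*

*(b) $d_B(D)\le f_A(|D|)+\Lambda a$ for all $D\subseteq B\setminus A$.*

*(c) $f_{B\setminus D}(k)\le f_B(k)+d_B(D)$ for all $D\subseteq B$ and all $k$.*

*(d) If $|B|=|A|+j$ with $j\ge0$, then some $j$ nodes of $B$ have total load at most $f_A(j)+\Lambda\min(a,j)$.*

*Proof.* Let $X$ be the event that $P^B$ meets $A$. It can do so only in $A\setminus B$, so $\mu(X)\le\Lambda a$.

(a) Outside $X$, the path $P^B$ is a prefix of $P^A$. Hence $f_B(k)\le f_A(k)+\Lambda a$. Also $f_B(k)\le\Lambda k$ by Lemma 1.

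(b) Suppose that $X$ fails and that the first node of $B$ on $P$ is $v\in D$. Neither $v$ nor any earlier node belongs to $A$, so $P^A$ meets $D$. Such paths have mass at most $f_A(|D|)$.

(c) We have $P^{B\setminus D}=P^B$ unless the first node of $B$ on $P$ lies in $D$.

(d) Assume $j\ge1$. The set $B\setminus A$ has $a+j$ nodes. By (b) and Lemma 1, its $j$ smallest loads sum to at most
$$\frac{j}{a+j}\bigl(f_A(a+j)+\Lambda a\bigr)\le f_A(j)+\Lambda\min(a,j).\qquad∎$$

## 3 Efficient Algorithms for Min-Max AdvIM

Section 3.1 presents the framework AA-Prune, which relies on a subroutine Flatten. Section 3.2 implements Flatten by sampling truncated RR paths. Section 3.3 derives further guarantees. Throughout, $\ell\ge1$ is a confidence parameter.

### 3.1 Algorithm Framework AA-Prune

Flatten deletes at most $r$ additional nodes. Afterward, no single seed achieves much more than the best $r$ seeds previously achieved per seed. The following guarantee is proved in Section 3.2.

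**Lemma 3 (Flattening).** *Let $H\subseteq V$, and let $r\le n-|H|$ be a power of two. Flatten$(H,r)$ runs in time $O(\ell^2n\log^6n)$. With probability at least $1-n^{-\ell-2}$, it returns a set $N\subseteq V\setminus H$ with $|N|\le r$, a number $\Lambda$, and estimates $\hat d$ such that, for $B=H\cup N$ and all $v\in V$,*
$$f_B(1)\le\Lambda\le\frac{12f_H(r)}{r},\qquad |\hat d(v)-d_B(v)|\le10^{-3}\bigl(d_B(v)+\Lambda\bigr).\tag{2}$$

> **Algorithm 1: AA-Prune**
>
> **Input:** graph $G$, budget $q$.
>
> 1. Let $H$ be any $q$ nodes. Let $r$ be the largest power of two with $r\le n-q$.
> 2. While $r\ge1$:
>    - **Expand.** Compute $(N,\Lambda,\hat d)\leftarrow$ Flatten$(H,r)$. Set $B\leftarrow H\cup N$ and $s\leftarrow\lceil r/256\rceil$. Call $v\in H$ *light* if $\hat d(v)\le4.5\Lambda$, and *heavy* otherwise.
>    - **Finish.** If $H$ has at least $s$ light nodes, remove $s$ of them to obtain $H'$. Return the union of $H'$ and the set found by Flatten$(H',s)$.
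>    - **Prune.** Otherwise, replace $H$ by the $q$ nodes of $B$ with the largest estimates, and set $r\leftarrow r/2$.
> 3. Return $H$.

Both $r$ and $s$ are powers of two with $s\le r\le n-q$, so all calls are valid. The output has at most $q$ nodes.

For the analysis, assume that every call satisfies (2). Then light nodes have load at most $5\Lambda$ and heavy nodes have load at least $4\Lambda$. We show that each iteration starts with

$$f_H(k)\le9\,\mathrm{OPT}(k)\quad\text{for all }k\ge r.\tag{3}$$

Together with (2), this invariant gives

$$\Lambda r\le108\,\mathrm{OPT}(r).\tag{4}$$

The next lemma shows that pruning restores a fixed ratio, so losses do not accumulate over the iterations.

**Lemma 4.** *Suppose that (3) holds and the iteration prunes $B$ to a set $H^+$. Then $f_{H^+}(k)\le4.5\,\mathrm{OPT}(k)$ for all $k\ge r$.*

*Proof.* Fix $k\ge r$ and a set $A$ of size $q$ that is optimal for $k$. Put $a=|A\setminus B|$ and $b=\min(a,k)$. We first prove

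$$\Lambda b\le\mathrm{OPT}(k).\tag{5}$$

The number $t$ of light nodes satisfies $t\le s-1<r/256$. If $a\le2t$, then $\Lambda b\le\Lambda r/128$, and (5) follows from (4).

Now let $a>2t$. Since $|H\setminus A|=|A\setminus H|\ge a$, the set $H\setminus A$ contains a set $W$ of $a-t$ heavy nodes. As $a/2<|W|\le a$, Lemma 2(b) gives
$$2\Lambda a\le d_B(W)\le f_A(a)+\Lambda a.$$
Therefore $\Lambda\le f_A(a)/a\le f_A(b)/b$. This yields $\Lambda b\le f_A(k)$, which is (5).

By (5) and Lemma 2(a), we have $f_B(k)\le2\,\mathrm{OPT}(k)$. It remains to bound the load of the discarded set $D=B\setminus H^+$. Its size is $j=|N|\le r\le k$.

By Lemma 2(d) and (5), some set $D^*\subseteq B$ of size $j$ has $d_B(D^*)\le2\,\mathrm{OPT}(k)$. The nodes of $D$ have the smallest estimates, so $\hat d(D)\le\hat d(D^*)$. Using (2) and then (4),
$$d_B(D)\le\frac{1.001\,d_B(D^*)+0.002\,\Lambda j}{0.999}\le2.5\,\mathrm{OPT}(k).$$
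Lemma 2(c) completes the proof. ∎

**Lemma 5.** *Suppose that (3) holds and the iteration finishes with output $A^o$. Then $f_{A^o}(k)\le35424\,\mathrm{OPT}(k)$ for all $k\ge1$.*

*Proof.* The set $B\setminus H'$ consists of $N$ and $s$ light nodes. Lemma 2(b) with $A=H$ gives $d_B(N)\le f_H(r)$. By Lemma 2(c),

$$f_{H'}(k)\le f_B(k)+f_H(r)+5\Lambda s\quad\text{for all }k.\tag{6}$$

Let $k\ge r$. Since $f_B\le f_H$, inequalities (3), (4) and (6) give
$$f_{A^o}(k)\le f_{H'}(k)\le(9+9+540)\,\mathrm{OPT}(k).$$

For smaller $k$, apply (6) with $s$ seeds. Since $f_B(s)\le\Lambda s$ and $r/s\le256$,
$$\frac{f_{H'}(s)}s\le6\Lambda+256\,\frac{f_H(r)}r\le328\,\frac{f_H(r)}r.$$
The last call to Flatten therefore ensures
$$f_{A^o}(1)\le12\cdot328\cdot9\cdot\frac{\mathrm{OPT}(r)}r=35424\,\frac{\mathrm{OPT}(r)}r.$$
For $k\le r$, Lemma 1 gives $f_{A^o}(k)\le kf_{A^o}(1)\le35424\,\mathrm{OPT}(k)$. ∎

**Theorem 1.** *Let $C=35424$. On every LT influence graph, AA-Prune runs in time $O(m+\ell^2n\log^7n)$. With probability at least $1-n^{-\ell}$, it returns a set $A^o$ of at most $q$ nodes such that*
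$$f_{A^o}(k)\le C\cdot\mathrm{OPT}_q(k)\qquad\text{for all }k\ge1\text{ simultaneously}.$$

*Proof.* There are at most $\log_2n+2\le n^2$ calls to Flatten. Lemma 3 gives the running time and the probability that all of them succeed.

Initially $f_H(k)\le n-q<2r$. Every attack leaves at least $r$ nodes, so $\mathrm{OPT}(k)\ge r$ for $k\ge r$. Thus (3) holds at the start.

After a pruning step, Lemma 4 covers all $k\ge r$. For $r/2\le k<r$, Lemmas 4 and 1 give
$$f_{H^+}(k)\le f_{H^+}(r)\le4.5\,\mathrm{OPT}(r)\le9\,\mathrm{OPT}(k).$$
Hence (3) is preserved. If some iteration finishes, apply Lemma 5. Otherwise, apply Lemma 4 to the iteration with $r=1$. ∎

### 3.2 Flattening by Truncated RR Path Sampling

Fix $H$ and $r$, and put $\lambda=f_H(r)/r$. Since $r\le n-|H|$, we have $1\le\lambda\le n$. In this subsection, $P$ stands for $P^H$, and $P[v]$ is its prefix ending at $v$.

For a probability distribution $p$ on $V\setminus H$, write $p(P)=\sum_{v\in P}p(v)$. For a family $Q$ of paths and $t>0$, define
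$$\Phi_Q(t)=\max_p\int_Q\min\{p(P),t\}\,d\mu.$$

**Lemma 6.** *We have $\Phi_Q(t)\le t\,\mu(Q)$ and $\Phi_Q(t)\le t\,f_H(r)/(1-e^{-rt})$.*

*Proof.* The first bound is immediate. For the second, draw $r$ seeds independently from $p$. They meet a fixed path $P$ with probability at least
$$1-e^{-rp(P)}\ge(1-e^{-rt})\,\frac{\min\{p(P),t\}}t,$$
by concavity. Their expected spread is at most $f_H(r)$, so integrating over $P$ proves the bound. ∎

**Reweighting.** Given a distribution $\bar p$ and a threshold $\theta$, the *core* of a path is its longest prefix of $\bar p$-weight at most $\theta$. We seek $\bar p$ such that no node lies in too many cores.

The procedure has parameters $0<\alpha\le1/2$, $0<\eta\le10^{-3}$ and an integer $M$. Let $h(z)=1-\alpha z/\theta$ when this value is at least $\eta$, and $h(z)=0$ otherwise.

> **Algorithm 2: Reweight$(Q,\alpha,\theta)$**
>
> 1. Set $y_v\leftarrow1$ for all $v\in V\setminus H$.
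> 2. For $i=1,\dots,M$:
>    - Let $p_i=y/\sum_vy_v$, and start a fresh RR path $P$.
>    - If $P\in Q$, multiply $y_v$ by $1+\eta\,h(p_i(P[v]))$ for the successive nodes $v$ of $P$. Stop at the first node where $h$ is zero.
> 3. Return $\bar p=\frac1M\sum_ip_i$.

The vectors $p_i$ are not stored. We maintain the running sum of $1/\sum_vy_v$ and update the contribution to $\bar p(v)$ only when $y_v$ changes, and once at the end. Apart from testing membership in $Q$, the time is $O(n+M)$ plus a constant per multiplication.

**Lemma 7.** *Let $\Phi=\Phi_Q(\theta/(2\alpha))$. For the returned $\bar p$, let $L=\max_v\mu\{P\in Q: v\text{ is in the core of }P\}$. Then*
$$\mathbb E[L]\le\frac{1+\eta}{1-\alpha-\eta}\left(\Phi+\frac{2n\ln n}{\eta M}\right).$$
*The expected number of multiplications is $O(\eta^{-2}(n\ln n+M\Phi))$.*

*Proof.* Write the factor applied to $y_v$ in step $i$ as $1+\eta X_{i,v}$, where $X_{i,v}\in[0,1]$ is zero if $y_v$ is unchanged. Let $x_{i,v}$ be the expectation of $X_{i,v}$ given the earlier steps. Below, $y_v$ denotes the final weight and $Y=\sum_vy_v$.

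For any $p$ and $P$, comparing the sum with the integral of a nonincreasing function gives
$$\sum_{v\in P}p(v)\,h(p(P[v]))\le\int_0^{p(P)}\Bigl(1-\frac{\alpha z}\theta\Bigr)_+dz\le\min\Bigl\{p(P),\frac\theta{2\alpha}\Bigr\}.$$
Step $i$ multiplies the total weight by $1+\eta\sum_vp_i(v)X_{i,v}$. Consequently,

$$\mathbb E[\ln Y]\le\ln n+\eta M\Phi/n.\tag{7}$$

Every multiplication is by at least $1+\eta^2$, so there are at most $n\ln Y/\ln(1+\eta^2)$ of them. This proves the second claim.

For $X\in[0,1]$, we have $1/(1+\eta X)\le1-\eta X/(1+\eta)$. Conditioning on one step at a time shows that
$$Z_v=\frac1{y_v}\exp\Bigl(\frac\eta{1+\eta}\sum_ix_{i,v}\Bigr)$$
has expectation at most $1$. For every $v$, the exponent equals $\ln y_v+\ln Z_v$, which is at most $\ln Y+\ln\sum_uZ_u$. By (7) and Jensen's inequality,

$$\frac\eta{1+\eta}\,\mathbb E\Bigl[\max_v\sum_ix_{i,v}\Bigr]\le2\ln n+\frac{\eta M\Phi}n.\tag{8}$$

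Finally, fix the realized $p_1,\dots,p_M$. We have $h(z)\ge1-\alpha z/\theta-\eta$ for all $z\ge0$. If $v$ is in the core of $P$, then $\bar p(P[v])\le\theta$, and so
$$\sum_ih(p_i(P[v]))\ge M(1-\alpha-\eta).$$
Integrating over $P\in Q$ gives $\max_v\sum_ix_{i,v}\ge(M/n)(1-\alpha-\eta)L$. Combining this with (8) proves the first claim. ∎

**Rounding.** Nodes sampled from $\bar p$ confine most paths to their cores. Following [12, 3], we treat the remaining paths again with half as many samples.

The procedure takes a guess $g\in[1,2n]$ for $\lambda$, and uses $\eta=10^{-3}$ and
$$M=\left\lceil\frac{2n\ln n\cdot\log_2(2n)}{\eta^2g}\right\rceil.$$
With this choice, the terms $2n\ln n/(\eta M)$ sum to at most $\eta g$ over at most $\log_2(2n)$ rounds.

> **Algorithm 3: Trial$(r,g)$**
>
> 1. Let $Q_1$ be the family of all paths, and set $J=\log_2r$.
> 2. For $j=1,\dots,J$:
>    - Set $r_j=r/2^j$ and $\theta_j=2/r_j$. Compute $\bar p_j\leftarrow$ Reweight$(Q_j,1/2,\theta_j)$.
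>    - Let $N_j$ consist of $r_j$ independent samples from $\bar p_j$.
>    - Let $Q_{j+1}$ contain the paths $P\in Q_j$ such that $\bar p_j(P)>\theta_j$ and $N_j$ misses both the core of $P$ and the node following it.
> 3. Return $N=\bigcup_jN_j$.

Cores in round $j$ refer to $(\bar p_j,\theta_j)$. The families $Q_j$ are represented implicitly by the earlier distributions and samples. Clearly $|N|\le r$.

**Lemma 8.** *If $g\ge\lambda$, then $\mathbb E[f_{H\cup N}(1)]\le11.3\,g$, and Trial takes expected time $O(n\log^4n)$.*

*Proof.* If $r=1$, then $N=\emptyset$ and $f_H(1)=\lambda$. So assume $r\ge2$. Since $\theta_J=2$, the family $Q_{J+1}$ is empty.

Each path therefore lies in some $Q_j\setminus Q_{j+1}$. After $N_j$ is deleted, the surviving prefix of that path is contained in its round-$j$ core. Writing $L_j$ for the quantity $L$ of round $j$, we obtain

$$f_{H\cup N}(1)\le\sum_jL_j.\tag{9}$$

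Let $\Phi_j=\Phi_{Q_j}(\theta_j)$. The paths of $Q_j$ with $\bar p_j(P)>\theta_j$ have mass at most $\Phi_j/\theta_j$. For each of them, the core and the following node have total weight greater than $\theta_j$. Thus $N_j$ misses these nodes with probability at most $e^{-\theta_jr_j}=e^{-2}$. By Lemma 6,
$$\mathbb E[\Phi_{j+1}]\le\theta_{j+1}\,\mathbb E[\mu(Q_{j+1})]\le2e^{-2}\,\mathbb E[\Phi_j].$$
Hence, for any initial family $Q_1$,

$$\sum_j\mathbb E[\Phi_j]\le\frac{\Phi_{Q_1}(4/r)}{1-2e^{-2}}.\tag{10}$$

By Lemma 6, the right side is at most $4\lambda/((1-e^{-4})(1-2e^{-2}))<5.59\lambda$. Lemma 7 now gives
$$\sum_j\mathbb E[L_j]\le2.01\,(5.59\lambda+\eta g)\le11.3\,g.$$

For the running time, note that $M=O(n\log^2n/g)$. By Lemma 7, the expected total number of multiplications is $O(n\log^2n)$.

To test whether a fresh path belongs to $Q_j$, we go through the rounds $i<j$ as long as the path belongs to $Q_i$. In each, we read its core and at most one further node. Given the earlier rounds, the expected number of core nodes read for round $i$ is
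$$\frac1n\sum_v\mu\{P\in Q_i:v\text{ is in the core of }P\}\le L_i.$$
A test thus costs $O(\log n+g)$ in expectation. There are $JM$ tests, and their total expected cost is $O(n\log^4n)$. ∎

**Checking a Candidate.** Given $B$ and $1\le\Lambda=O(n)$, draw $M'=\lceil c_0\eta^{-2}\ell n\ln n/\Lambda\rceil$ RR paths, where $c_0$ is a large constant. Read each path up to and including its first node in $B$. Let $\hat d(v)$ be $n/M'$ times the number of visits to $v$. *Accept* if $\hat d(v)\le(1-2\eta)\Lambda$ for every $v\notin B$.

We reject as soon as one counter exceeds its limit. The check therefore takes time $O(M'+n+M'\Lambda)=O(\eta^{-2}\ell n\log n)$.

For a binomial variable $X$ and $\tau>0$, the Chernoff bound gives
$$\Pr\bigl[|X-\mathbb EX|>\eta(\mathbb EX+\tau)\bigr]\le2e^{-\eta^2\tau/3}.$$
Take $\tau=M'\Lambda/n$. Except with probability $2n^{1-c_0\ell/3}$, the complete sample satisfies $|\hat d(v)-d_B(v)|\le\eta(d_B(v)+\Lambda)$ for all $v$. In that case:

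- acceptance implies $f_B(1)\le\Lambda$;
- $f_B(1)\le(1-4\eta)\Lambda$ implies acceptance.

*Proof of Lemma 3.* Flatten tries $g=1,\,1.01,\,1.01^2,\dots$ up to $2n$. For each guess it runs $O(\ell\log n)$ independent trials, aborting any trial that exceeds 200 times the time bound of Lemma 8. It checks each candidate $H\cup N$ with $\Lambda=11.6\,g$ and returns the first accepted one, with its estimates. If none is accepted, it reports failure. The total time is $O(\ell^2n\log^6n)$.

Consider the first guess $g\ge\lambda$. By Lemma 8 and Markov's inequality, a trial completes and has $f_{H\cup N}(1)\le11.5\,g$ with probability at least
$$1-\frac{11.3}{11.5}-\frac1{200}>0.01.$$
For suitable constants, with probability at least $1-n^{-\ell-2}$, some such trial succeeds and all checks are accurate. Since $11.5\le(1-4\eta)\cdot11.6$, a candidate is then accepted at this guess or earlier. It satisfies $f_B(1)\le\Lambda\le11.6\cdot1.01\,\lambda\le12\lambda$. ∎

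Allowing more deletions brings the factor 12 arbitrarily close to 1. The proof adds one round to Trial and appears in Appendix A.

**Lemma 9.** *Let $0<\varepsilon<1$ and $1\le r\le n-|H|$. In time $n\cdot\mathrm{poly}(\ell,\log n,1/\varepsilon)$, with probability at least $1-n^{-\ell-2}$, one can find a set $N$ of $O(r/\varepsilon^3)$ nodes with $f_{H\cup N}(1)\le(1+\varepsilon)f_H(r)/r$.*

### 3.3 Further Guarantees

Here "with high probability" means with probability at least $1-n^{-\ell}$ for any fixed $\ell$.

**Attacks with a Larger Budget.**

**Theorem 2.** *For $0<\varepsilon<1$, in time $O(m)+n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ one can find a set $A^o$ of $O(q/\varepsilon^4)$ nodes such that, with high probability, $f_{A^o}(k)\le(1+\varepsilon)\mathrm{OPT}_q(k)$ for all $k\ge1$.*

*Proof.* Let $H$ be the output of AA-Prune, and let $r$ be the smallest power of two with $r\ge12Cq/\varepsilon$. If fewer than $r$ nodes remain at either step below, delete all of them.

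First, add the set found by Flatten$(H,r)$ to $H$, obtaining $B$. Then
$$f_B(1)\le12C\,\mathrm{OPT}(r)/r\le\varepsilon\,\mathrm{OPT}(r)/q.$$
Lemma 2(a), with $a\le q$, gives $f_B(k)\le(1+\varepsilon)\mathrm{OPT}(k)$ for all $k\ge r$.

Second, apply Lemma 9 to $B$ and $r$, and add the resulting set to obtain $A^o$. The bound for $k\ge r$ persists. For $k\le r$,
$$f_{A^o}(k)\le k(1+\varepsilon)^2\,\mathrm{OPT}(r)/r\le(1+\varepsilon)^2\,\mathrm{OPT}(k).$$
The size is $O(r/\varepsilon^3)=O(q/\varepsilon^4)$. Rescaling $\varepsilon$ completes the proof. ∎

The attack budget need not be known in advance either.

**Corollary 1.** *In near-linear time one can compute an ordering of $V$ such that, with high probability and for all $q$ and $k$, deleting its first $\min(4q,n)$ nodes leaves residual influence at most $C\cdot\mathrm{OPT}_q(k)$.*

*Proof.* List the outputs of AA-Prune for the budgets $1,2,4,\dots$ below $n$, then the remaining nodes, omitting repetitions. Suppose $4q<n$, and choose $i$ with $q\le2^i<2q$. The first $4q$ nodes contain the output for budget $2^i$, and $\mathrm{OPT}_{2^i}\le\mathrm{OPT}_q$. ∎

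**Mixed Node and Edge Budgets.** The attacks in [20] delete both nodes and edges. A small fraction of the edge budget, spent on nodes, suffices to compete with them.

**Corollary 2.** *Let $0<\beta\le1$ and $q_E\ge1$, and run AA-Prune with $q=q_N+\lceil\beta q_E\rceil<n$. With high probability, $f_{A^o}(k)\le(48C/\beta)f_A(k)$ for every $k$ and every attack $A$ with at most $q_N$ nodes and $q_E$ edges.*

*Proof.* Let $H$ be the node part of $A$, and let $Y$ contain the heads of its edges. In any live-edge graph, a node reachable from $S$ after deleting $H$ is reachable from $S\cup Y$ after deleting $A$. Thus $f_H(j)\le f_A(j+q_E)$ for all $j$.

If $k\ge q_E$, then $f_H(k)\le2f_A(k)$ by Lemma 1 applied in $G\setminus A$. Otherwise, let $r$ be the largest power of two with $r\le\lceil\beta q_E\rceil$, so that $\beta q_E/2\le r\le q_E$. By Lemma 3, or by deleting everything if fewer than $r$ nodes remain, there is a set $N$ with $|N|\le r$ and
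$$f_{H\cup N}(k)\le\frac{12k}r\,f_A(2q_E)\le\frac{48}\beta\,f_A(k).$$
In both cases $\mathrm{OPT}_q(k)\le(48/\beta)f_A(k)$, and Theorem 1 applies. ∎

**Attacks on a DAG.** In a directed acyclic graph (DAG), RR paths never stop because of a repeated node. As in [6], loads then satisfy a linear recursion:
$$d_B(v)=1+\sum_{(v,u)\in E,\ u\notin B}w(v,u)\,d_B(u).$$

Let Sweep$(H,T)$ start from the attack $H$ and visit each node after its out-neighbors, adding the node to the attack if its load exceeds $T$. This takes time $O(m+n)$. In the resulting set, every added node has load greater than $T$, and every node outside it has load at most $T$.

**Theorem 3.** *On a DAG with a given $k$, and for $0<\varepsilon<1$, a deterministic algorithm finds a set $A^o$ of at most $q$ nodes with $f_{A^o}(k)\le(8+\varepsilon)\mathrm{OPT}(k)$ in time $O(\varepsilon^{-1}(m+n)\log n)$.*

*Proof.* For a guess $g$, compute $B=$ Sweep$(\emptyset,2g)$ and put $j=|B|-q$. Try the following in order.

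1. If $j\le0$, output $B$.
2. If the $j$ smallest loads in $B$ sum to at most $3gk$, remove those nodes and output the rest.
3. If $2j\le|B|$, remove the $2j$ nodes of smallest load to obtain $H$. Output Sweep$(H,8g)$ if it has at most $q$ nodes.

By Lemmas 1 and 2(c), any output has residual influence at most $8gk$. We show that there is an output whenever $gk\ge\mathrm{OPT}(k)$. Let $A$ be optimal with $|A|=q$, and put $a=|A\setminus B|$.

If $1\le j\le k$, option 2 applies by Lemma 2(d). If $j>k$, Lemmas 2(b) and 1 give
$$2g(a+j)\le d_B(B\setminus A)\le g(a+j)+2ga.$$
Hence $j\le a$. So $B\setminus A$ has at least $2j$ nodes, and their average load is at most $3g$. The nodes removed in option 3 therefore have total load at most $6gj$, and $|H|=q-j$.

Let $N$ be the set added by the second sweep. By Lemma 2(b) and (c),
$$8g|N|\le d_{H\cup N}(N)\le f_H(|N|)\le2g|N|+6gj.$$
Thus $|N|\le j$, and option 3 succeeds.

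Since $1\le\mathrm{OPT}(k)\le n$, it suffices to try $gk=(1+\varepsilon/8)^i$ for $i=0,1,\dots$ and return the first output. ∎

## 4 Hardness of Approximation

Theorem 1 uses the fact that every potential seed can also be deleted. Parts (a) and (b) below show how much harder the problem becomes without this property.

**Theorem 4.** *Fix $\varepsilon>0$. The following hold for the LT model on DAGs.*

*(a) Given one seed that cannot be deleted, minimizing its spread with $q$ node deletions is NP-hard to approximate within $n^{1/4-\varepsilon}$.*

*(b) Minimizing $f_A(1)$ over sets $A$ of $q$ edges is NP-hard to approximate within $n^{1/4-\varepsilon}$.*

*(c) Min-Max AdvIM with $k=1$ is NP-hard to approximate within $4/3-\varepsilon$.*

*Proof.* All three objectives can be evaluated in polynomial time on a DAG, so it suffices to establish gaps.

**(a), (b).** Vertex cover is NP-hard on tripartite graphs with a given partition. Indeed, subdividing every edge of a graph twice makes it tripartite and raises its cover number by exactly its number of edges [19].

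Take such a graph $F$ with $\nu$ vertices, parts $U_1,U_2,U_3$, and target cover size $\tau<\nu$. Let $Z=\nu^c$ for a large constant integer $c$. We attach $Z^2$ disjoint copies of the following gadget to one common node $z$.

- Each vertex $x$ gives nodes $x^-,x^+$ and an edge $(x^-,x^+)$ of weight 1.
- The node $x^+$ has weight-1 edges to $Z$ private leaves if $x\in U_2$, and to $Z^2$ private leaves if $x\in U_3$.
- Each edge $xy$ of $F$, with $x$ in the lower-numbered part, gives an edge $(x^+,y^-)$ of weight $1/\nu$.
- There is an edge $(z,x^-)$ of weight $1/\nu$ for $x\in U_1$, and of weight $1/(\nu Z)$ for $x\in U_2$.

This is an acyclic LT graph with $n\le3\nu Z^4$. Set $q=\tau Z^2$. In (a), the seed is $z$.

Suppose that $F$ has a cover of size $\tau$. For each cover vertex $x$, in every copy, delete $x^-$ in (a) or $(x^-,x^+)$ in (b). The only leaves that $z$ can still reach belong to vertices of $U_2$, and each is reached with probability at most $1/(\nu Z)$. The spread of $z$ is therefore at most $1+(2\nu+1)Z^2\le4\nu Z^2$. Any other seed stays within one copy, which has at most $4\nu Z^2$ nodes.

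Suppose instead that $F$ has no such cover. Charge a deletion to a vertex $x$ in its copy if it removes $x^-$, $x^+$, a leaf of $x$, or an edge entering one of these nodes. At least $Z^2/(\tau+1)\ge Z^2/\nu$ copies receive at most $\tau$ charges.

Each of these copies has an edge $xy$ of $F$ with both ends uncharged. The route from $z$ through $x$ and $y$ activates at least $Z/\nu^2$ leaves in expectation, whichever two parts contain $x$ and $y$. Thus $z$ has spread at least $Z^3/\nu^3$.

The ratio between the two cases is at least $Z/(4\nu^4)$. This exceeds $n^{1/4-\varepsilon}$ when $c$ is large enough.

**(c).** Vertex cover is NP-hard on graphs $F$ of maximum degree three [9]. Create a node with $3Z$ private leaves for each vertex of $F$, and a node with $2Z$ private leaves for each edge. All edges to leaves have weight 1. Join each edge node to the nodes of its two endpoints by edges of weight $1/3$, directed toward the endpoints. Let $q$ be the target cover size.

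Deleting a cover leaves every seed with spread at most $3Z+2$. If there is no cover of size $q$, every attack spares some edge node together with both its endpoints. Otherwise, replacing each deleted edge node by an endpoint would give such a cover. The spared edge node has spread at least $4Z-q$. Taking $Z$ to be a large multiple of $q/\varepsilon$ proves the claim. ∎

## 5 Conclusion

Under the LT model, a node attack can be made competitive with the best possible one without knowing either the seeds or their number, and it can be found in near-linear time on any directed graph. The main remaining question is the best ratio at the exact budget. Our lower bound is $4/3$, our upper bound on DAGs with a given $k$ is $8+\varepsilon$, and our general upper bound is much larger. It would also be useful to determine the best dependence on $\varepsilon$ in Theorem 2, and to evaluate AA-Prune with less conservative parameters on real networks.

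## Appendix A. Proof of Lemma 9

We use the notation of Section 3.2. By rescaling, it suffices to obtain the factor $1+27\varepsilon$ for $\varepsilon\le10^{-3}$. Let $R$ be the power of two in $[r/\varepsilon^3,2r/\varepsilon^3)$. If $R\ge n-|H|$, return $V\setminus H$.

Otherwise, set $\eta=\varepsilon$ and define $M$ by the same formula as before. A trial now begins with a round 0 that deletes nothing. This round runs Reweight on the family $Q_0$ of all paths, with $\alpha=\varepsilon$ and $\theta_0=2\varepsilon^2/r$. We then run the rounds of Trial$(R,g)$, starting from
$$Q_1=\{P:\bar p_0(P)>\theta_0\}.$$
There are at most $\log_2(2n)$ rounds, and at most $R$ nodes are deleted. A path outside $Q_1$ equals its round-0 core, so (9) holds with $L_0$ included.

Assume $g\ge\lambda$. Lemma 6 gives
$$\Phi_{Q_0}(\varepsilon/r)\le\frac{\varepsilon\lambda}{1-e^{-\varepsilon}}\le(1+\varepsilon)\lambda$$
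and
$$\mu(Q_1)\le\frac{\Phi_{Q_0}(\theta_0)}{\theta_0}\le\frac{f_H(r)}{1-e^{-2\varepsilon^2}}\le\frac{\lambda r}{\varepsilon^2}.$$
Applying (10) with $R$ in place of $r$,
$$\sum_{j\ge1}\mathbb E[\Phi_j]\le\frac{4\lambda r}{\varepsilon^2R\,(1-2e^{-2})}\le5.5\,\varepsilon\lambda.$$
By Lemma 7,
$$\sum_{j\ge0}\mathbb E[L_j]\le\frac{(1+\varepsilon)^2}{1-2\varepsilon}\,\lambda+2.01\,(5.5\,\varepsilon\lambda+\varepsilon g)\le(1+18\varepsilon)g.$$

The time analysis of Lemma 8 gives an expected running time of $O(\varepsilon^{-4}n\log^4n)$. Abort a trial after $2/\varepsilon$ times this bound. By Markov's inequality, it completes with $f_{H\cup N}(1)\le(1+20\varepsilon)g$ with probability at least
$$\frac{2\varepsilon}{1+20\varepsilon}-\frac\varepsilon2\ge\varepsilon.$$

Try the guesses $g=(1+\varepsilon)^i\le2n$ for $i=0,1,\dots$, with $O(\varepsilon^{-1}\ell\log n)$ trials each. Check every candidate with $\Lambda=(1+25\varepsilon)g$, using $O(\varepsilon^{-2}\ell n\log(n/\varepsilon)/\Lambda)$ paths. For suitable constants, with probability at least $1-n^{-\ell-2}$, all checks are accurate and some trial for the first guess $g\ge\lambda$ succeeds.

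Since $1+20\varepsilon\le(1-4\varepsilon)(1+25\varepsilon)$, a candidate is accepted at that guess or earlier. The first accepted candidate satisfies
$$f_{H\cup N}(1)\le(1+25\varepsilon)(1+\varepsilon)\lambda\le(1+27\varepsilon)\lambda.\qquad∎$$
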